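# Doob's theorem, convexity and unbiased estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent but not identically distributed observations, Doob's consistency theorem follows from uniform orthogonality of the laws of the data, whereas the classical criteria give only pairwise orthogonality. We ask when convexity closes this gap. Let the $i$th observation have density $p_{m_i(\theta)}$, where $\{p_t\}$ is a regular parametric family, the $m_i$ are affine, and $\theta$ ranges over a closed convex set of any dimension. We show that pairwise orthogonality implies Doob's theorem in all such models if and only if $t$ has an unbiased estimator with bounded variance. In that case it even implies uniform orthogonality. Otherwise there is a compact, convex, pairwise orthogonal model with a prior whose posterior is inconsistent almost everywhere. Regression with finite variance errors and the linear probability model are of the first kind. Logistic, probit, Poisson log-linear and Cauchy regression are of the second.

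## Contents

1. Introduction
2. Preliminaries
3. Uniform orthogonality
4. Inconsistency
5. A necessary and sufficient condition
6. Examples

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent observations whose joint law $P_\theta$ depends on an unknown $\theta$, and let $\Pi$ be a prior. If the observations are identically distributed and $\theta$ is identifiable, Doob's theorem [7] says that the posterior is consistent at $\Pi$-almost every $\theta$. In regression with a fixed design, the natural substitute for identifiability is pairwise orthogonality, that is, $P_\theta\perp P_{\theta'}$ for $\theta\ne\theta'$. This is necessary for Doob's conclusion to hold for all priors, and it is easily checked by the theorems of Kakutani [10] and Shepp [17].

Choi and Ramamoorthi [5, Section 7.2] showed that a stronger property, uniform orthogonality, is sufficient. They verified it for straight-line regression with symmetric errors, and drew attention to the difficulty of passing from the pairwise property to the uniform one.

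We first recall what is known about this passage. For general families of measures it is impossible; see Mauldin, Preiss and von Weizsäcker [14] and the survey [19]. It is impossible even for Gaussian shifts, where Lev, Peled and Peres [12] studied which sets of signals can be recovered. On the positive side, Li [13] treated linear regression with a Hilbert space parameter and errors of finite variance and finite Fisher information. There a pairwise condition already yields consistent estimators of bounded linear functionals. For compact convex hypotheses in Gaussian, Poisson and discrete models, the hardest pair governs the whole problem, as shown by Donoho [6] and by Goldenshluger, Juditsky and Nemirovski [9].

These results suggest that convexity of the parameter space is what matters. We ask whether this is so, and find that the answer depends on the sampling family in an exact way. Let $Y_i$ have density $p_{m_i(\theta)}$ with $m_i$ affine, as in a generalized linear model. For a regular family $\{p_t\}$, *pairwise orthogonality gives Doob's theorem in all convex models if and only if $t$ can be estimated from one observation without bias and with bounded variance.* Neither smoothness nor concavity of the log likelihood is a substitute, as logistic regression shows.

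Section 2 fixes notation. Section 3 proves sufficiency. For a single prior, tightness reduces the matter to compact convex sets, where the ideas of [6] and [9] apply. The new point is a decomposition of the sample space that serves all priors. It needs no compactness or Hilbert space structure, and it exists even when there is no consistent estimator. The proof uses a signed version of Fuglede's modulus [8] and Choquet's capacitability argument [4]. These two tools were combined for families of positive measures by Ambrosio, Di Marino and Savaré [1]. Preiss [16] recently used a related argument to separate one measure from a convexly analytic set of measures.

Section 4 proves necessity. Its first step rests on the duality theory of unbiased estimation [3] and on the information bound for a sum of unobserved parameters. For the latter ideas see van der Vaart [18], Zhang [20], and Polyanskiy and Wu [15]. Such bounds use nuisance parameters that affect only finitely many observations, and these destroy pairwise orthogonality. The new step is a recursion which makes every nuisance parameter pairwise distinguishable while keeping it hidden. Section 5 states the characterization and Section 6 gives examples.

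## 2. Preliminaries

The observations take values in a Polish space $\mathcal Y$ with a $\sigma$-finite measure $\mu$. Parameter spaces are Borel subsets of Polish spaces, and densities are jointly measurable. We write $\operatorname{Aff}(f,g)=\int\sqrt{fg}\,d\mu$ and $H^2=2-2\operatorname{Aff}$. The $L_1$ or total variation norm is $\|\cdot\|_1$, and Hilbert space norms are $\|\cdot\|$. The posterior is consistent at $\theta$ if $\Pi(O\mid Y_1,\ldots,Y_n)\to1$ a.s. $P_\theta$ for every neighborhood $O$ of $\theta$.

**Definition 2.1.** A model $\{P_\theta:\theta\in\Theta\}$ has the *Doob property* if, for every prior $\Pi$, the posterior is consistent at $\Pi$-almost every $\theta$. It is *uniformly orthogonal* if there is a Borel set $E\subset\Theta\times\mathcal Y^\infty$ whose sections $E_\theta$ are disjoint and satisfy $P_\theta(E_\theta)=1$ for all $\theta$.

Uniform orthogonality implies the Doob property [5, Proposition 7.5]. Two-point priors show that the Doob property implies pairwise orthogonality.

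**Definition 2.2.** A *convex parameter space* is a Borel subset of a separable Fréchet space that contains the closed convex hull of each of its compact subsets.

Every closed convex set and every open convex set qualifies. In particular, so does every separable Banach space. Recall that in a Fréchet space the closed convex hull of a compact set is compact.

Let $T\subset\mathbb R^d$ be a convex Borel set and let $\{p_t:t\in T\}$ be a family of densities.

**Definition 2.3.** A *convex model* over $\{p_t\}$ consists of a convex parameter space $\Theta$ and continuous affine maps $m_i:\Theta\to T$. Given $\theta$, the $Y_i$ are independent with densities $p_{m_i(\theta)}$. The model is *separated* if

$$\sum_i|m_i(\theta)-m_i(\theta')|^2=\infty\qquad\text{whenever }\theta\neq\theta'.\tag{2.1}$$

**Definition 2.4.** The family $\{p_t\}$ is *regular* if there are $c,C>0$ such that, for all $s,t\in T$,

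$$\operatorname{Aff}(p_s,p_t)>0\quad\text{and}\quad c\min(1,|s-t|)\le H(p_s,p_t)\le C|s-t|.$$

By Kakutani's theorem, two product measures are orthogonal exactly when the product of the affinities of their factors is zero. Over a regular family, therefore, a model is separated if and only if it is pairwise orthogonal. This is our only use of regularity.

The condition that decides the question is the following.

**(U)** There is a measurable $g:\mathcal Y\to\mathbb R^d$ with $\int g\,p_t\,d\mu=t$ for all $t\in T$ and $\sup_{t\in T}\int|g-t|^2p_t\,d\mu<\infty$.

## 3. Uniform orthogonality

### 3.1. A separation theorem

Give $\mathbb R^{\mathbb N}$ the product topology. Its dual is the space $c_{00}\subset\ell^2$ of finitely supported sequences.

**Definition 3.1.** A set $S\subset\mathbb R^{\mathbb N}$ is *exceptional* if there are $a_k\in c_{00}$ such that

$$\sum_k\|a_k\|<\infty\quad\text{and}\quad\sum_k|\langle a_k,z\rangle|=\infty\ \text{ for all }z\in S.$$

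A statement holds *quasi-everywhere* (q.e.) if it holds off an exceptional set.

A countable union of exceptional sets is exceptional, since the defining sequences can be rescaled and merged.

Every $a\in\ell^2$ has a representation $a=\sum_kb_k$ with $b_k\in c_{00}$ and $\sum_k\|b_k\|<\infty$. By cutting $a$ into long finite pieces we can even arrange that $\sum_k\|b_k\|\le2\|a\|$. For any representation, the series

$$\tilde a(z)=\sum_k\langle b_k,z\rangle$$

converges absolutely q.e. The next lemma is the analogue of Fuglede's lemma.

**Lemma 3.2.**

1. *Any two representations of $a$ give the same $\tilde a$ q.e. Hence, up to exceptional sets, $a\mapsto\tilde a$ is linear and $\tilde a=\langle a,\cdot\rangle$ for $a\in c_{00}$.*
2. *If $a_n\in\ell^2$ and $\sum_n\|a_n\|<\infty$, then $\tilde a_n\to0$ q.e.*

*Proof.* Let $s_k\in c_{00}$ be the difference between the $k$th partial sums of two representations. Then $\|s_k\|\to0$. Along a subsequence with summable norms, $\langle s_k,z\rangle\to0$ q.e. This gives (1).

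For (2), choose representations $a_n=\sum_kb_{nk}$ with $\sum_k\|b_{nk}\|\le2\|a_n\|$. Then $\sum_{n,k}|\langle b_{nk},z\rangle|<\infty$ q.e. □

For $S\subset\mathbb R^{\mathbb N}$ put

$$\mathcal A(S)=\{a\in\ell^2:\tilde a\ge1\text{ q.e. on }S\},\qquad \operatorname{cap}(S)=\inf_{a\in\mathcal A(S)}\|a\|,$$

with $\inf\emptyset=\infty$.

**Lemma 3.3.** *If $\operatorname{cap}(S)=0$, then $S$ is exceptional. If $S_n\uparrow S$, then $\operatorname{cap}(S_n)\uparrow\operatorname{cap}(S)$.*

*Proof.* The set $\mathcal A(S)$ is convex by Lemma 3.2(1). It is closed by Lemma 3.2(2), applied to a rapidly convergent subsequence. So a finite infimum is attained. If it is zero, then $0\ge1$ q.e. on $S$, which says that $S$ is exceptional.

Clearly $\operatorname{cap}$ is monotone. Suppose $r=\sup_n\operatorname{cap}(S_n)<\infty$. The sets $\mathcal A(S_n)\cap\{\|a\|\le r\}$ are nonempty, weakly compact and decreasing, so they have a common point. This point lies in $\mathcal A(S)$, because exceptional sets are closed under countable unions. □

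**Theorem 3.4.** *Let $\Theta$ be a convex parameter space, and let $m=(m_1,m_2,\ldots)$ be a sequence of real continuous affine functions on $\Theta$ satisfying (2.1). Then there are $a_k\in c_{00}$ with $\sum_k\|a_k\|<\infty$ such that*

$$\sum_k|\langle a_k,m(\theta)-m(\theta')\rangle|=\infty\qquad\text{for all }\theta\ne\theta'.$$

*Proof.* Write $\Delta(\theta,\theta')=m(\theta)-m(\theta')$. Up to order, every pair of distinct points belongs to one of the countably many sets

$$D=\{(\theta,\theta')\in\Theta^2:m_j(\theta)-m_j(\theta')\ge1/q\},\qquad j,q\in\mathbb N.$$

So it is enough to prove that $\operatorname{cap}(\Delta(D))=0$ for each nonempty such $D$.

The set $D$ is Borel and contains the closed convex hull of each of its compact subsets. Like every nonempty Borel subset of a Polish space, it is the range of a continuous map $\varphi$ on $\mathbb N^{\mathbb N}$ [11]. Put $\Phi=\Delta\circ\varphi$.

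Suppose that $\operatorname{cap}(\Delta(D))>\epsilon>0$. By Lemma 3.3 we can choose $n_1,n_2,\ldots$ successively so that

$$\operatorname{cap}(\Phi(N_k))>\epsilon\ \text{ for all }k,\qquad N_k=\{\sigma\in\mathbb N^{\mathbb N}:\sigma_l\le n_l\text{ for }l\le k\}.\tag{3.1}$$

The set $N=\bigcap_kN_k$ is compact. Every open set containing $N$ contains some $N_k$, since any sequence $\sigma^{(k)}\in N_k$ has a subsequence converging to a point of $N$.

Let $K$ be the image under $\Delta$ of the closed convex hull of $\varphi(N)$. It is compact and convex. Since the hull lies in $D$, (2.1) shows that $K$ misses $\ell^2$. The closed ball of radius $1/\epsilon$ in $\ell^2$ is a closed convex subset of $\mathbb R^{\mathbb N}$. Separating it strictly from $K$ and normalizing, we get $a\in c_{00}$ with

$$\|a\|/\epsilon<1<\min_{z\in K}\langle a,z\rangle.$$

The open set $\{\sigma:\langle a,\Phi(\sigma)\rangle>1\}$ contains $N$, and hence some $N_k$. Thus $\operatorname{cap}(\Phi(N_k))\le\|a\|<\epsilon$, contrary to (3.1). □

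### 3.2. Consequences for Doob's theorem

The next result does not require independence.

**Theorem 3.5.** *Let $\Theta$ and $m$ be as in Theorem 3.4. There is a Borel linear subspace $V\subset\mathbb R^{\mathbb N}$ such that:*

1. *The sets $m(\theta)+V$, $\theta\in\Theta$, are disjoint.*
2. *A random sequence $e$ lies in $V$ almost surely whenever, for some $C<\infty$, $\mathrm E\langle a,e\rangle^2\le C\|a\|^2$ for all $a\in c_{00}$.*

*Consequently a model on $\Theta$ is uniformly orthogonal if there is a sequence $G=(G_1,G_2,\ldots)$ of statistics such that, for every $\theta$,*

$$\mathrm E_\theta G=m(\theta)\quad\text{and}\quad\operatorname{Var}_\theta\langle a,G\rangle\le C_\theta\|a\|^2\ \text{ for all }a\in c_{00}.\tag{3.2}$$

*Proof.* Take $V=\{z:\sum_k|\langle a_k,z\rangle|<\infty\}$, with the $a_k$ of Theorem 3.4. This gives (1). For (2), note that $\mathrm E\sum_k|\langle a_k,e\rangle|\le\sqrt C\sum_k\|a_k\|<\infty$. For the last assertion take $E=\{(\theta,y):G(y)-m(\theta)\in V\}$. □

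Since $V$ does not depend on the law of the noise, that law may be unknown. Let $\mathcal F$ be the set of distributions on $\mathbb R$ with mean zero and finite variance, with the weak topology.

**Corollary 3.6.** *Let $\Theta$ be a convex parameter space and let the $m_i$ be real, continuous and affine. Consider*

$$Y_i=m_i(\theta)+e_i,\qquad e_i\text{ i.i.d. }F,\qquad(\theta,F)\in\Theta\times\mathcal F.$$

*Then pairwise orthogonality, the Doob property and uniform orthogonality are each equivalent to (2.1).*

*Proof.* Taking $F$ normal shows that pairwise orthogonality implies (2.1). Assume (2.1). Let $E_{\theta,F}$ consist of those $y\in m(\theta)+V$ for which the empirical distributions of the residuals $y_i-m_i(\theta)$ converge weakly to $F$. These are the sections of a Borel set, they are disjoint, and $P_{\theta,F}(E_{\theta,F})=1$. □

For instance, let $Y_i=x_i(\beta)+e_i$, where $\beta$ lies in a separable Banach space and the $x_i$ are continuous linear functionals. Then Doob's theorem holds for all priors on $(\beta,F)$ exactly when $\sum_ix_i(b)^2=\infty$ for every $b\ne0$.

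**Remark 3.1.** Theorem 7.7 of [5], which has two regression coefficients, needs no moments of the errors. Example 6.4 shows that this freedom is lost for general convex models.

## 4. Inconsistency

Throughout this section (U) is assumed to fail. Then some coordinate of $t$, which we call $\xi(t)$, has no unbiased estimator with bounded variance. We write $\mathrm E_t$ and $\operatorname{Var}_t$ for the mean and variance under $p_t$.

### 4.1. Hiding a number in a block of observations

For a finite set $F\subset T$ let

$$v(F)=\inf\Big\{\max_{t\in F}\operatorname{Var}_tg:\ \mathrm E_tg=\xi(t)\text{ for all }t\in F\Big\}\in[0,\infty].$$

**Lemma 4.1.** $\sup_Fv(F)=\infty$.

*Proof.* Otherwise there are $C<\infty$ and functions $g_F$, unbiased on $F$, with variance at most $C$ there. Take an ultrafilter on the finite subsets of $T$ that contains $\{F:t\in F\}$ for every $t$. Along it, $g_F$ converges weakly in $L^2(p_t)$ to some $g^t$, with $\mathrm E_tg^t=\xi(t)$ and $\operatorname{Var}_tg^t\le C$.

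Taking limits in $\int_Bg_F\min(p_s,p_t)\,d\mu$ for arbitrary measurable $B$ shows that $g^s=g^t$ a.e. on $\{p_sp_t>0\}$. Choose a sequence $p_{t_k}$ that is $L_1$-dense in the family. Put $g(y)=g^{t_k}(y)$ for the first $k$ with $p_{t_k}(y)>0$, and $g(y)=0$ if there is none. Then $g=g^t$ a.s. under every $p_t$. So $g$ is unbiased with bounded variance, a contradiction. □

Let $\pi$ be a strictly positive probability on a finite set $F$, and let $(t,Y)$ have joint density $\pi(t)p_t(y)$. Define

$$Kh(y)=\mathrm E[h(t)\mid Y=y].$$

This operator maps $L^2(\pi)$ into $L^2$ of the marginal law of $Y$, and its adjoint is $K^*g(t)=\mathrm E_tg$. Put

$$c=\sum_t\pi(t)\xi(t),\qquad x=\xi-c,\qquad\tau^2=\|x\|^2-\|Kx\|^2=\mathrm E\operatorname{Var}(x(t)\mid Y).$$

**Lemma 4.2.** *For every $\delta>0$ there are $F$, $\pi$ and $w\in L^2(\pi)$ such that $\tau>0$, $\langle w,1\rangle=0$, $\langle w,x\rangle=1$ and*

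$$\|Kw\|^2+\langle Kw,Kx\rangle^2/\tau^2\le\delta^2.\tag{4.1}$$

*Proof.* Choose $F$ with $v(F)\ge2/\delta^2$. Then $\tau>0$ for every strictly positive $\pi$, since otherwise $c+Kx$ would be unbiased on $F$ with variance zero.

If $v(F)=\infty$, take $\pi$ uniform. Then $x$ is not in the range of $K^*$, which is $(\ker K)^\perp$. So there is $w\in\ker K$ with $\langle w,x\rangle=1$. Also $\langle w,1\rangle=\mathrm E\,Kw(Y)=0$, and (4.1) is trivial.

Now let $v(F)<\infty$. The vectors in $\mathbb R^F$ that dominate $(\operatorname{Var}_tg)_{t\in F}$ for some unbiased $g$ form a convex set. Separate it from the vectors all of whose coordinates are below $2/\delta^2$. This gives a probability $\pi'$ on $F$ with $\sum_t\pi'(t)\operatorname{Var}_tg\ge2/\delta^2$ for all unbiased $g$ of finite variance. Let $\pi$ be the average of $\pi'$ and the uniform distribution.

The function $x$ lies in the range of $K^*$, which equals the range of $K^*K$. Write $x=K^*Kh$. Then $\langle h,1\rangle=\langle x,1\rangle=0$. The estimator $c+Kh$ is unbiased on $F$, so

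$$M:=\|Kh\|^2-\|x\|^2=\sum_t\pi(t)\operatorname{Var}_t(Kh)\ge1/\delta^2.$$

Take $w=(h-x)/M$. From $\langle h,x\rangle=\|Kh\|^2$ and $\langle Kh,Kx\rangle=\|x\|^2$ we get

$$\langle w,x\rangle=1,\qquad\langle Kw,Kx\rangle=\frac{\tau^2}{M},\qquad\|Kw\|^2=\frac{M-\tau^2}{M^2}.$$

The left side of (4.1) is therefore $1/M$. □

For a probability $\rho$ on $T^n$, let $q_\rho(y)=\int\prod_{i\le n}p_{t_i}(y_i)\,\rho(dt)$ be the marginal density of the observations. The next lemma writes a number $s$ into the parameters of a block while leaving this density almost unchanged.

**Lemma 4.3.** *Let $S\subset\mathbb R$ be finite and let $\epsilon>0$. There are $n\ge1$, a finite set $F\subset T$, a number $c$, a density $q$ on $\mathcal Y^n$, and probabilities $\rho_s$ on $F^n$, such that for every $s\in S$:*

1. *$\big|n^{-1/2}\sum_{i\le n}(\xi(t_i)-c)-s\big|\le1$ a.s. $\rho_s$.*
2. *$\|q_{\rho_s}-q\|_1\le\epsilon$.*

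*Proof.* Apply Lemma 4.2 with $\delta$ so small that $\delta|s|<\epsilon$ on $S$. Write $\omega=\|Kw\|$ and $\gamma=\langle Kw,Kx\rangle$.

For large $n$ and $s\in S\cup\{0\}$, the function $\pi_s=(1+sw/\sqrt n)\pi$ is a strictly positive probability on $F$. Under $\mathbb P_s$ let $(t_i,Y_i)$, $i\le n$, be i.i.d. with density $\pi_s(t)p_t(y)$. Put

$$A_n=n^{-1/2}\sum_ix(t_i),\qquad C_s=\{|A_n-s|\le1\}.$$

Let $\rho_s$ be the law of $(t_1,\ldots,t_n)$ under $\mathbb P_s$ given $C_s$, and let $q=q_{\rho_0}$. Then (1) holds. We show that (2) holds for large $n$.

Under $\mathbb P_s$ the mean of $A_n$ is $s\langle w,x\rangle=s$. By the central limit theorem,

$$\mathbb P_s(C_s)\to\kappa:=\Pr(\|x\|\,|Z|\le1)>0,$$

where $Z$ is standard normal. Relative to the $\mathbb P_0$-law of $Y=(Y_1,\ldots,Y_n)$, the law $q_{\rho_s}$ has density

$$L_s\,\frac{\mathbb P_s(C_s\mid Y)}{\mathbb P_s(C_s)},\qquad L_s=\prod_i\Big(1+\frac{sKw(Y_i)}{\sqrt n}\Big).\tag{4.2}$$

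The stochastic limits below are under $\mathbb P_0$. The pair

$$U_n=n^{-1/2}\sum_iKx(Y_i),\qquad W_n=n^{-1/2}\sum_iKw(Y_i)$$

converges in law to a centered normal pair $(U,W)$ with variances $\|Kx\|^2$ and $\omega^2$ and covariance $\gamma$. Since $Kw$ is bounded, $\log L_s=sW_n-s^2\omega^2/2+o_P(1)$. The second moment of $L_s$ is at most $e^{s^2\omega^2}$, so the densities (4.2) are uniformly integrable.

Under $\mathbb P_s(\cdot\mid Y)$ the variables $x(t_i)$ are independent and bounded. Their means and variances are

$$Kx(Y_i)+\frac{s}{\sqrt n}\operatorname{Cov}(x,w\mid Y_i)+O(n^{-1}),\qquad\operatorname{Var}(x\mid Y_i)+O(n^{-1/2}).$$

Here the conditional moments refer to $\pi$, and the remainders are uniform. We have $\mathrm E\operatorname{Cov}(x,w\mid Y_1)=1-\gamma$. So $A_n-s$ has conditional mean $U_n-s\gamma+o_P(1)$ and conditional variance $\tau^2+o_P(1)$. The Berry–Esseen theorem gives

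$$\mathbb P_s(C_s\mid Y)=\psi(U_n-s\gamma)+o_P(1),\qquad\psi(u)=\Pr(|u+\tau Z|\le1).$$

Therefore

$$\|q_{\rho_s}-q\|_1\to\kappa^{-1}\,\mathrm E\big|e^{sW-s^2\omega^2/2}\psi(U-s\gamma)-\psi(U)\big|.\tag{4.3}$$

To bound this limit, take $Z$ independent of $(U,W)$ and set

$$A=U+\tau Z,\qquad D=W-\gamma Z/\tau,\qquad R=\exp\{sD-s^2\operatorname{Var}(D)/2\}.$$

The variables $A$ and $D$ are jointly normal and uncorrelated, hence independent. Also $\Pr(|A|\le1)=\kappa$, and $\operatorname{Var}D\le\delta^2$ by (4.1). Integrating out $Z$ shows that the expression inside the absolute value in (4.3) equals

$$\mathrm E\big[(R-1)1_{\{|A|\le1\}}\mid U,W\big].$$

So the limit is at most $\mathrm E|R-1|$. This is the $L_1$ distance between $N(0,1)$ and $N(s\sqrt{\operatorname{Var}D},1)$, which is at most $|s|\delta<\epsilon$. □

### 4.2. The model and the prior

We now write every coordinate of the parameter into infinitely many later blocks, on larger and larger scales. The coordinates that make up those blocks are treated in the same way.

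**Theorem 4.4.** *Suppose that (U) fails, and let $\eta>0$. There are a separated convex model over $\{p_t\}$ with compact $\Theta$, a prior $\Pi$, and a continuous affine function $u:\Theta\to[0,1]$, with the following properties under the joint law of $(\theta,Y)$.*

1. *The variable $u$ is uniform on $[0,1]$, and the law of $(u,Y)$ is within $\eta$, in total variation norm, of a product measure.*
2. *$\Pr\{\phi(Y)=u\}=0$ for every Borel function $\phi$ of the whole sequence $Y$.*

*In particular, the posterior is inconsistent at $\Pi$-almost every $\theta$.*

*Proof.* The parameter is $\theta=(u,t_1,t_2,\ldots)\in[0,1]\times T^{\mathbb N}$, with the product topology, and $m_i(\theta)=t_i$. List its real coordinates in order as $z_0=u,z_1,z_2,\ldots$. Fix integers $j_k$, $k\geq1$, with $0\le j_k<k$, among which every nonnegative integer occurs infinitely often.

We define the prior recursively, together with a partition of the indices $i$ into consecutive finite blocks $B_1,B_2,\ldots$. Let $u$ be uniform. At stage $k$, the coordinate $z_{j_k}$ is either $u$ or belongs to an earlier block. Its law has already been defined and has bounded support. So

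$$s_k=\lfloor kz_{j_k}\rfloor$$

takes values in a finite set $S_k$. Apply Lemma 4.3 to $S_k$ and $\epsilon_k=\eta2^{-k}$, obtaining $n_k$, $F_k$, $c_k$, $q_k$ and $\rho_{k,s}$. Let $B_k$ consist of the next $n_k$ indices. Given all earlier coordinates, draw $(t_i)_{i\in B_k}$ from $\rho_{k,s_k}$. This defines $\Pi$.

Let $\Theta$ be the set of $\theta$ such that, for every $k$, the points $t_i$, $i\in B_k$, lie in the convex hull of $F_k$ and

$$\Big|n_k^{-1/2}\sum_{i\in B_k}(\xi(t_i)-c_k)-kz_{j_k}\Big|\le2.\tag{4.4}$$

This set is compact and convex, and $\Pi(\Theta)=1$ by Lemma 4.3(1).

Suppose that $\theta,\theta'\in\Theta$ differ in the coordinate $z_j$. For each of the infinitely many $k$ with $j_k=j$, (4.4) and the Cauchy–Schwarz inequality give

$$\Big(\sum_{i\in B_k}|t_i-t_i'|^2\Big)^{1/2}\ge k|z_j-z_j'|-4.$$

Hence the model is separated.

Let $\lambda$ be the law of $(u,Y)$. For $k\ge0$ define another law $\lambda_k$ of $(u,Y)$ as follows. Generate $u$, and the parameters and observations of the first $k$ blocks, as above. Generate the observations of each block $B_l$ with $l>k$ from $q_l$, independently of everything else.

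Condition on $u$ and on the parameters and observations of the first $k-1$ blocks. The two constructions $\lambda_k$ and $\lambda_{k-1}$ then differ only in the law of the observations in $B_k$. Lemma 4.3(2) gives $\|\lambda_k-\lambda_{k-1}\|_1\le\epsilon_k$. Moreover $\lambda_l$ and $\lambda$ agree on events determined by $u$ and the first $l$ blocks. As $l$ varies, these events form a generating algebra. Therefore

$$\|\lambda-\lambda_k\|_1\le\sum_{l>k}\epsilon_l=\eta2^{-k}.\tag{4.5}$$

Since $\lambda_0$ is a product measure, (1) follows.

Under $\lambda_k$, condition on the finitely valued vector $(\lfloor lu\rfloor)_{l\le k}$. Then $u$ has a nonatomic law and is independent of $Y$. So $\lambda_k\{\phi(Y)=u\}=0$, and letting $k\to\infty$ in (4.5) proves (2).

Finally, let $\phi$ be the upper limit of the posterior means of $u$. At any $\theta$ where the posterior is consistent, $\phi(Y)=u(\theta)$ a.s. $P_\theta$. By (2), such points form a $\Pi$-null set. □

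**Remark 4.1.** The failure is not peculiar to the posterior. By (2) and passage to an almost surely convergent subsequence, no estimator of $u$ is consistent in probability on a set of positive prior measure.

**Remark 4.2.** Suppose that $d=1$ and that (U) fails on every neighborhood in $T$ of some point $t_*$. At stage $k$ we may then choose $F_k$ within $1/k$ of $t_*$. Identify $\theta$ with the function on $[0,1]$ that equals $t_i$ at $1/i$, equals $t_*$ at $0$, and is linear in between. The example becomes a nonparametric regression with design points $1/i$, over a convex class that is compact in $C[0,1]$.

## 5. A necessary and sufficient condition

**Theorem 5.1.** *For any family of densities $\{p_t:t\in T\}$, with $T\subset\mathbb R^d$ a convex Borel set, the following are equivalent.*

1. *Condition (U) holds.*
2. *Every separated convex model over $\{p_t\}$ is uniformly orthogonal.*
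3. *Every separated convex model over $\{p_t\}$ has the Doob property.*
4. *Every separated convex model over $\{p_t\}$ with compact parameter space has the Doob property.*

*If the family is regular, "separated" may be replaced throughout by "pairwise orthogonal".*

*Proof.* Assume (1), and let $G$ list the coordinates of $g(Y_1),g(Y_2),\ldots$. Its mean lists the coordinates of $m_1(\theta),m_2(\theta),\ldots$. Independence and the bound in (U) give (3.2), so Theorem 3.5 yields (2). The implication (2)$\Rightarrow$(3) is [5, Proposition 7.5], and (3)$\Rightarrow$(4) is trivial. Theorem 4.4 shows that (4) implies (1). The last statement follows from Kakutani's theorem, as noted in Section 2. □

## 6. Examples

In the first four examples, $T$ is a nondegenerate compact interval unless stated otherwise. The families in Examples 6.1–6.3, and the Cauchy family, are regular.

**Example 6.1** (Binary regression). Let the success probability be $\Psi(t)\in(0,1)$, where $\Psi'$ is continuous and positive. The mean of any statistic is an affine function of $\Psi(t)$. So (U) holds exactly when $\Psi$ is affine. Pairwise orthogonality thus suffices in the linear probability model, and it does not suffice in logistic or probit regression.

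With $r$ independent responses at each design point, the means of statistics are exactly the polynomials in $\Psi(t)$ of degree at most $r$. Then (U) holds if and only if $\Psi^{-1}$ is such a polynomial on $\Psi(T)$. No fixed number of replicates is enough for the logit or the probit.

**Example 6.2** (Poisson regression). If the mean is $t>0$, then (U) holds with $g(y)=y$. If the mean is $e^t$, unbiasedness requires $\sum_yg(y)\lambda^y/y!=e^\lambda\log\lambda$ on an interval. By analyticity the identity persists as $\lambda\downarrow0$, which is impossible. So (U) fails for the log-linear model.

**Example 6.3** (Normal variances). For a centered normal observation, (U) holds when $t$ is the variance, the standard deviation or the log variance. One uses affine functions of $y^2$, $|y|$ and $\log y^2$, respectively.

Now let $t$ be the precision, and take $r$ replicates with sum of squares $S$. For $r\ge3$ the statistic $(r-2)/S$ is unbiased, and its variance is finite exactly when $r\ge5$. Since $S$ is complete and sufficient, there is no unbiased estimator of finite variance for $r=4$, and hence none for $r\le4$. So pairwise orthogonality gives Doob's theorem in all convex models for the precision if and only if there are at least five replicates.

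**Example 6.4** (Location families). Let $p_t$ be the density of $t+e$. For $T=\mathbb R$, (U) holds exactly when $e$ has finite variance. One direction is clear. Conversely, suppose that $g$ satisfies (U) with bound $C$. For $L>b>0$,

$$2LC\ge\int_{-L}^L\mathrm E(g(t+e)-t)^2dt\ge\int_{-L+b}^{L-b}\mathrm E\big[(g(y)-y+e)^2;\,|e|\le b\big]\,dy.$$

Letting $L\to\infty$ gives $\inf_a\mathrm E[(e-a)^2;|e|\le b]\le C$ for every $b$. Hence $\operatorname{Var}e\le C$.

For Cauchy errors, (U) fails on every interval. Indeed, an estimator as in (U) belongs to $L^2(p_0)$, and its Poisson integral $t\mapsto\mathrm E_tg$ is real analytic. So $\mathrm E_tg=t$ on all of $\mathbb R$. On the other hand, $\int p_t^2/p_0=1+t^2/2$. Splitting $g$ into a bounded part and a part of small $L^2(p_0)$ norm gives $\mathrm E_tg=o(|t|)$, a contradiction. Thus Remark 4.2 applies to Cauchy regression, as it does to the logit, probit and log-linear models.

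**Example 6.5** (Mixture models). Theorem 3.5 also covers families that change with $i$. Let $Y_i$ have density $f_{i,\theta}$, affine and $L_1$-continuous on a convex parameter space. Suppose that $c_\theta r_i\le f_{i,\theta}\le C_\theta r_i$ for some densities $r_i$ and positive constants $c_\theta,C_\theta$.

Let $(g_{ij})_j$ be an orthonormal basis of $L^2(r_i)$ consisting of bounded functions. The statistics $g_{ij}(Y_i)$ have continuous affine means and satisfy the variance bound in (3.2). By Parseval's identity,

$$\sum_j\big(\mathrm E_\theta g_{ij}(Y_i)-\mathrm E_{\theta'}g_{ij}(Y_i)\big)^2=\int\frac{(f_{i,\theta}-f_{i,\theta'})^2}{r_i}\,d\mu\ge c_\theta H^2(f_{i,\theta},f_{i,\theta'}).$$

So pairwise orthogonality again implies uniform orthogonality.

The last two examples have standard normal errors. They show that the conclusion of Corollary 3.6 cannot be strengthened to the existence of a consistent estimator, and that convexity alone cannot replace Definition 2.2.

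**Example 6.6** (No consistent estimator). Let $\Theta$ consist of the arrays $(\theta_{jk})$ for which all the limits $u_j=\lim_k\theta_{jk}$ and $u=\lim_ju_j$ exist. With the seminorms $\sup_k|\theta_{jk}|$, $j\geq1$, and $\sup_j|u_j|$, this is a separable Fréchet space on which $u$ is continuous. Observe each entry infinitely often with noise. The model is separated, hence uniformly orthogonal.

Suppose that $\hat u_n\to u$ in probability at every $\theta$. Start from the array of ones. At stage $r$ the current array has $u=1$, so we can choose $n_r>n_{r-1}$ with $\Pr(\hat u_{n_r}>1/2)>1/2$ under that array. Then set to zero all entries of row $r$ that have not been observed by time $n_r$. The limiting array has $u=0$ and satisfies all these inequalities, a contradiction. So every prior is consistent almost everywhere, although no estimator, and hence no posterior, is consistent everywhere.

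**Example 6.7** (An incomplete linear model). We use the tree model of [2]. Index the observations by the non-root vertices of the infinite ternary tree, and let the mean vector range over the linear span $\Theta$ of the indicators of branches. This is a $\sigma$-compact linear subspace of $\mathbb R^{\mathbb N}$. Distinct branches are eventually disjoint, so $\Theta\cap\ell^2=\{0\}$ and the model is pairwise orthogonal.

Let the prior choose a uniformly random branch, and let $Q_j$ be the law of the data given that its first vertex is $j$. The likelihood ratio martingale of $Q_j$ against pure noise has second moment at most $\mathrm Ee^N$, where $N$ is the overlap of two independent branches through $j$. This is finite because $\Pr(N>r)=3^{-r}$. So each $Q_j$ has a density with respect to the law of pure noise.

These densities depend on disjoint sets of observations, so they are independent under pure noise. They are therefore simultaneously positive with positive probability. Hence $Q_1$ and $Q_2$ are not orthogonal, the first vertex cannot be recovered almost surely, and the Doob property fails.
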